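# FlowTrack: Sharp Error Floor and Optimal Stochastic Rate against Byzantine Colluders

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies smooth, strongly convex federated learning with $K$ clients, at most a fraction $\alpha<1/2$ of which are colluding Byzantine attackers. Benign gradients lie within $\kappa$ of their mean and are observed with variance $\sigma^2$. For this setting, the FedCut theorem gives a residual squared error $\tilde O((\sigma^2+\kappa^2)/\mu^2)$, provided that the attackers obey a separation assumption. We propose FlowTrack, which needs no assumption on what the attackers send. After $T$ rounds, with one stochastic gradient per client per round, its root mean squared error is at most

$$
\frac{\alpha}{1-2\alpha}\,\frac{\kappa}{\mu}+O\!\left(\frac{\sigma}{\mu}\sqrt{\frac{\alpha/(1-2\alpha)+1/K}{T}}\right)+2R\,e^{-\frac{T}{16}\sqrt{\mu/L}},
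$$

where $R$ measures the initial error. For $\alpha\le1/3$, the first term is exactly the minimax error floor and the second is minimax optimal up to an absolute constant. In particular, the second term contains no condition number, dimension or logarithm. The third term decays at the accelerated rate. When dissimilarity is measured between pairs of clients, the method attains the exact floor for every $\alpha<1/2$. Under mean-square dissimilarity it has the same noise and acceleration terms, with an order-optimal floor.

## 1 Introduction

In federated learning (FL), a server trains one model from updates that clients compute on their own data. A single Byzantine client can ruin plain averaging [2]. A group of *colluders* can also defeat many robust rules, by sending updates that look plausible but push in a common direction [3].

Gu, Fan, Tang and Yang [1] proposed FedCut to detect such groups. Their main theorem concerns an $L$-smooth, $\mu$-strongly convex objective, benign gradients within $\kappa$ of their mean, and gradient variance $\sigma^2$. It states that

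$$
\|w^T-w^*\|^2\le\Big(1-\frac{C_1\mu}{L}\Big)^T\|w^0-w^*\|^2+\frac{\tilde O(\sigma^2+\kappa^2+\alpha^2\kappa^2)}{\mu^2}.\tag{1}
$$

It also assumes *separation*: each malicious update is either within $\kappa$ of the benign mean or farther than a large multiple of $\kappa$. The residual error in (1) vanishes neither as $T\to\infty$ nor as $\alpha\to0$. Later work improves individual parts of (1), but we know of no result that is optimal in all of them at once (see Sect. 2).

There are two main challenges. First, heterogeneity and noise have different prices. Heterogeneity should cost about $\alpha\kappa$, while noise should cost about $\sigma\sqrt{\alpha/T}$. The server sees only their sum, and the heterogeneity changes as the model moves. Second, the usual remedy for noise is to average each client's updates by batching or momentum before aggregating. The averaging window is limited by the movement of the model, and the known bounds pay for this with a power of $L/\mu$ in the noise term.

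FlowTrack has three ingredients. *Spatial-temporal records* store what each client reported and how its reports correlated with the movement of the model (Sect. 5.1). A *flow* on a graph over the clients cancels heterogeneity, at a bias bounded by the capacity of the cut between benign clients and attackers (Sect. 5.2). A *tracking rule* keeps the record of the aggregated updates close to the benign mean record (Sect. 5.3). Our contributions are as follows.

- First, we give a sequential aggregation rule whose error is a bias of optimal size plus a fluctuation that accumulates only at the square-root rate, against arbitrary attacks (Theorem 1).
- Second, we prove a convergence bound that removes the separation assumption and improves the heterogeneity term, the noise term and the rate in (1) (Theorem 2). The local losses need not be smooth or convex.
- Finally, we match the floor exactly, and the noise term up to a constant, by lower bounds that hold for all algorithms (Proposition 1 and Corollary 1).

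## 2 Related work

**Aggregation under uniform dissimilarity.** Minimum diameter averaging has error at most $2\alpha/(1-\alpha)$ times the benign diameter, and no rule can beat $\alpha/(1-\alpha)$ [4], [5]. With exact gradients, a floor of order $\alpha\kappa/\mu$ therefore follows from known results. With noise, the analysis in [5] pays for the diameter of the noisy updates, which grows with $K$.

**Aggregation under mean-square dissimilarity.** If only the mean-square dissimilarity $\zeta^2$ is bounded, the floor has order $\sqrt\alpha\,\zeta/\mu$ for $\alpha$ bounded away from $1/2$ [6], [7]. These bounds do not give a floor linear in $\alpha$ under the assumption of [1].

**Historical information based methods.** Alistarh, Allen-Zhu and Li [8] monitor each client's cumulative gradient and its cumulative inner product with the iterates. The first two blocks of our records are adapted from their statistics. Their theory assumes homogeneous data and almost surely bounded noise, and it is not accelerated. Under bounded variance, local momentum removes the noise floor [5], [9], [10], [11]. The upper bound of [10] exceeds its statistical lower bound by the factor $\chi=L/\mu$.

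**Accelerated methods.** Acceleration is compatible with an order-optimal floor under bounded gradient errors [13], and hence in Byzantine learning with exact local gradients [14]. The closest stochastic result is that of Shi et al. [12]. For $\alpha$ bounded away from $1/2$, they reach gradient norm $O(\sqrt{\chi\alpha}\,\zeta)+\epsilon$ with $\tilde O(\chi^{3/2}(\alpha+1/K)\sigma^2/\epsilon^2+\sqrt\chi)$ queries per client.

**Other tools.** Our outer iteration is a form of Nesterov's method [15], with a multistage schedule as in [16]. Our flow sets are dual to the penalties used in RSA [17] and in convex clustering [18]. The star flow is also related to centered clipping [9]. Keeping a cumulative vector small by per-round corrections goes back to Blackwell [19], and our tracking argument resembles the minimax proof of Kirszbraun's extension theorem.

*Table 1. Terms in the squared distance to the optimum for $\alpha\le1/3$, up to constants.*

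| Method | Dissimilarity | Floor | Vanishing noise term | Transient |
|---|---|---|---|---|
| FedCut [1] | uniform, with separation | $(\sigma^2+\kappa^2)/\mu^2$ | noise stays in the floor | $e^{-cT/\chi}$ |
| [10] | mean-square | $\alpha\zeta^2/\mu^2$ | $\chi(\alpha+1/K)\sigma^2/(\mu^2T)$ | $e^{-cT/\chi}$ |
| [14] | mean-square | $\alpha\zeta^2/\mu^2$ | exact gradients assumed | $e^{-cT/\sqrt\chi}$ |
| FlowTrack | uniform | $\alpha^2\kappa^2/\mu^2$, sharp constant | $(\alpha+1/K)\sigma^2/(\mu^2T)$ | $e^{-cT/\sqrt\chi}$ |
| FlowTrack | mean-square | $\alpha\zeta^2/\mu^2$ | $(\alpha+1/K)\sigma^2/(\mu^2T)$ | $e^{-cT/\sqrt\chi}$ |

## 3 Preliminary

### 3.1 Federated Learning

There are $K$ clients, of which a fixed unknown set $S$ of size $m$ is benign. Each $i\in S$ has a differentiable loss $F_i:\mathbb R^d\to\mathbb R$. The server seeks the minimizer $w^*$ of $F=\frac1m\sum_{i\in S}F_i$. In each round it broadcasts a point $x$, and each benign client returns $g_i=\nabla F_i(x)+\xi_i$.

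All vector norms are Euclidean, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. For a family $z=(z_i)$, write

$$
\bar z=\frac1m\sum_{i\in S}z_i,\qquad \operatorname{sd}(z)^2=\frac1m\sum_{i\in S}\|z_i-\bar z\|^2 .
$$

**Assumption 1.** $F$ is $L$-smooth and $\mu$-strongly convex.

**Assumption 2.** Conditionally on all earlier rounds, the $\xi_i$ ($i\in S$) are independent, have mean zero, and satisfy $\mathbb E\|\xi_i\|^2\le\sigma^2$.

**Assumption 3.** At every $x$ one can write $\nabla F_i(x)-\nabla F(x)=h_i+\tilde h_i$ for $i\in S$, with $\bar h=0$ and $\frac1m\sum_{i\in S}\|\tilde h_i\|^2\le\zeta^2$. One of the following holds throughout:

- **(R)** $\|h_i\|\le\kappa$ for all $i\in S$;
- **(D)** $\|h_i-h_j\|\le\Delta$ for all $i,j\in S$.

**Remark 1.** Case (R) with $\zeta=0$ is the setting of [1]. It implies (D) with $\Delta=2\kappa$. Case (R) with $\kappa=0$ is the mean-square model of [6], [7], [10], [12].

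### 3.2 Byzantine Attack in Federated Learning

The server knows an integer $q<K/2$ with $K-m\le q$. Clients outside $S$ send arbitrary vectors. These may depend on the losses, the algorithm, the history and the benign updates of the current round. We put

$$
\alpha=\frac qK,\qquad \beta=\frac{q}{K-q}=\frac{\alpha}{1-\alpha},\qquad \rho=\frac{\beta}{1-\beta}=\frac{\alpha}{1-2\alpha},
$$

and

$$
\delta=\rho\kappa\ \text{ in case (R)},\qquad \delta=\beta\Delta\ \text{ in case (D)}.
$$

The error of the initial model $w_{\rm in}$ is measured by $R=\sqrt{2(F(w_{\rm in})-F(w^*))/\mu}$.

## 4 Unavoidable Failure Cases Caused by Byzantine Colluders

Two attacks work against every defense. Colluders can imitate a benign minority with unusual data, or they can imitate rare large noise. Both are standard indistinguishability arguments; see [5], [6], [7] for the first and [10] for the second. We record them with the constants needed here. All proofs are in the Appendix.

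**Proposition 1.** *Consider any possibly randomized $T$-round algorithm with $w_{\rm in}=0$ and output $\hat w$.*

*(a) In each of the following models there is a noiseless instance, and an attack, for which $\|\hat w-w^*\|_{L^2}$ is at least the stated value and $R$ equals that value:*

- *$\min\{\rho,1\}\,\kappa/\mu$ under (R) with $\zeta=0$;*
- *$\beta\Delta/\mu$ under (D) with $\zeta=0$;*
- *$\sqrt\rho\,\zeta/\mu$ under (R) with $\kappa=0$.*

*(b) Let $s_T=\frac\sigma\mu\sqrt{(\alpha+1/K)/T}$. There is an instance with identical benign losses and $R\le s_T$, and an attack, for which $\|\hat w-w^*\|_{L^2}\ge s_T/4$.*

## 5 FlowTrack: Flows and Tracking against Byzantine Colluders

Algorithm 1 gives the outer iteration. The following subsections define its aggregate $v^t$.

> **Algorithm 1: FlowTrack**
>
> **Input:** $q,\mu,L,T,w_{\rm in}$, and either $\kappa$ or $\Delta$.
>
> **Schedule:** Let $n_0=\lceil3\sqrt{L/\mu}\,\rceil$. Run $\lfloor T/(2n_0)\rfloor$ stages of length $n_0$. Then run stages of lengths $2n_0,4n_0,\dots$ as long as the total number of rounds stays at most $T$.
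>
> **A stage of length $n$:** Set $\theta=1/n$ and $\gamma=1-\theta$. Let $(w^0,y^0)$ be the last pair of the previous stage, initially $(w_{\rm in},w_{\rm in})$. Reset all records to zero. For $t=1,\dots,n$:
>
> 1. Broadcast $x^t=\gamma y^{t-1}+\theta w^{t-1}$ and receive $g_1^t,\dots,g_K^t$.
> 2. Compute the corrections $c^t$ and the records $Z_i^t$ by (3).
> 3. Compute the aggregate $v^t$ by (4).
> 4. Set $w^t=\gamma w^{t-1}+\theta(x^t-v^t/\mu)$ and $y^t=\gamma y^{t-1}+\theta w^t$.
>
> **Output:** the last pair, denoted $(\hat w,\hat y)$.

### 5.1 Spatial-Temporal Records

Fix a stage. Let $D_0=0$ and $D_t=\max_{0\le s<t}\|w^s-w^0\|$. A quotient with denominator $D_t=0$ is read as zero.

**Definition 1 (Record).** The record of a sequence $u^1,u^2,\dots\in\mathbb R^d$ at time $t$ is the following element of $\mathcal H=\mathbb R^d\times\mathbb R\times(\mathbb R^d)^n$:

$$
\Phi_t(u)=\Big(\sum_{s\le t}\gamma^{t-s}u^s,\ \ \frac1{D_t}\sum_{s\le t}\gamma^{t-s}\langle u^s,w^{s-1}-w^0\rangle,\ \ (u^1,\dots,u^t,0,\dots,0)\Big).
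$$

The three blocks measure drift, correlation with the model, and individual jumps. Records satisfy

$$
\Phi_t(u)=B_t\Phi_{t-1}(u)+M_tu^t,\qquad \|B_t\|\le1,\qquad\|M_t\|\le\sqrt3 .\tag{2}
$$

Here $B_t$ multiplies the three blocks by $\gamma$, $\gamma D_{t-1}/D_t$ and $1$. The map $M_t$ sends $z\in\mathbb R^d$ to $(z,\ \langle z,w^{t-1}-w^0\rangle/D_t,\ z\text{ in slot }t)$, so it is injective. Both linear maps are determined before round $t$.

### 5.2 Flow Correction

The server subtracts a correction $c_i$ from each update. The vector $c=(c_1,\dots,c_K)$ must lie in a compact convex set $\mathcal K$. This set consists of flows on a star in case (R), and of net flows on the complete graph in case (D):

$$
\begin{aligned}
\text{(R)}\quad&\mathcal K=\Big\{c:\ \sum_{i=1}^Kc_i=0,\ \ \|c_i\|\le(1+\rho)\kappa\Big\},\\
\text{(D)}\quad&\mathcal K=\Big\{c:\ c_i=\sum_{j=1}^Kf_{ij},\ \ f_{ij}=-f_{ji},\ \ \|f_{ij}\|\le\frac{\Delta}{K-q}\Big\}.
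\end{aligned}
$$

Starting from $Z_i^0=0$, the server computes

$$
c^t=\arg\min_{c\in\mathcal K}\sum_{i=1}^K\|B_tZ_i^{t-1}+M_t(g_i^t-c_i)\|^2,\qquad Z_i^t=\Phi_t(g_i-c_i).\tag{3}
$$

**Proposition 2.** *(a) Every $c\in\mathcal K$ satisfies $\|\bar c\|\le\delta$.*

*(b) Let $M:\mathbb R^d\to\mathcal H$ be linear, let $X_1,\dots,X_K\in\mathcal H$, and let $c$ minimize $\sum_{i=1}^K\|X_i-Mc_i\|^2$ over $\mathcal K$. For every $(h_i)_{i\in S}$ with $\bar h=0$ that satisfies (R) or (D), respectively,*

$$
\operatorname{sd}(X-Mc)\le\operatorname{sd}(X-Mh).
$$

Thus the server, knowing neither $S$ nor $h$, reduces the benign spread at least as much as it would by subtracting the true heterogeneity.

### 5.3 Tracking the Benign Record

The record $W^t=\Phi_t(v)$ of the aggregates should stay near $\bar Z^t$. The server cannot simply set $W^t$ to a robust mean of the $Z_i^t$, because the earlier aggregates have already been used. It can only choose a point in the affine space $B_tW^{t-1}+M_t\mathbb R^d$. We use an entropy penalty to ensure that a good point remains available in every round.

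Let $\mathcal P=\{p\in\mathbb R^K:\sum_ip_i=1,\ 0\le p_i\le1/(K-q)\}$. Let $o^t$ be the geometric median of $Z_1^t,\dots,Z_K^t$, that is, the minimizer of $\sum_i\|Z_i^t-o\|$, taken of least norm in case of ties. For $p\in\mathcal P$ define

$$
Z^t(p)=\sum_ip_iZ_i^t,\qquad H(p)=\sum_ip_i\log(Kp_i),\qquad Q_t(p)=\max_{0\le s\le t}\sum_ip_i\|Z_i^s-o^s\|^2 .
$$

Let $\ell_t$ be the least element of $\{0\}\cup\{2^j:j\in\mathbb Z\}$ with $\ell_t^2\ge\min_{\mathcal P}Q_t$. The set $\mathcal P_t=\{p\in\mathcal P:Q_t(p)\le\ell_t^2\}$ is nonempty, compact and convex. The aggregate is

$$
v^t=\arg\min_{v\in\mathbb R^d}\ \max_{p\in\mathcal P_t}\Big\{\|B_tW^{t-1}+M_tv-Z^t(p)\|^2-2\ell_t^2H(p)\Big\}.\tag{4}
$$

The minimizers in (3) and (4) exist and are unique, since both objectives are strongly convex.

**Proposition 3.** *For arbitrary updates and every $t\le n$,*

$$
\|W^t-\bar Z^t\|\le11\sqrt{3\rho}\ \max_{s\le t}\operatorname{sd}(Z^s).
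$$

The bound is deterministic, and its constant does not grow with $t$.

### 5.4 Computation

Each round solves a projection onto $\mathcal K$, a geometric median problem, a linear program for $\ell_t$, and the problem (4). The last is convex–concave by Lemma A.2. All four have size polynomial in $K$, $d$ and $n$. Our analysis assumes that they are solved exactly. The algorithm does not use $\sigma$ or $\zeta$.

## 6 Convergence Analysis

We first bound the aggregation error over one stage.

**Theorem 1.** *Let $\alpha<1/2$ and let Assumptions 2 and 3 hold. In each stage of length $n$, under any attack,*

$$
v^t=\nabla F(x^t)+b^t+\varepsilon^t,\qquad\|b^t\|\le\delta,
$$

*where*

$$
\Big\|\max_{t\le n}\|\Phi_t(\varepsilon)\|\Big\|_{L^2}\le67\sigma\sqrt{n(\rho+1/K)}+33n\sqrt\rho\,\zeta .
$$

**Remark 2.** The attackers influence $\varepsilon^t$, so it need not be centered. For $\zeta=0$, its record nevertheless grows no faster than that of independent noise with variance $O((\rho+1/K)\sigma^2)$. This is why no batching is needed.

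**Theorem 2.** *Let $\alpha<1/2$ and let Assumptions 1–3 hold. For every $T\ge1$ and every attack, Algorithm 1 satisfies*

$$
\|\hat w-w^*\|_{L^2}\le\mathcal E:=\frac\delta\mu+\frac C\mu\left(\sigma\sqrt{\frac{\rho+1/K}{T}}+\sqrt\rho\,\zeta\right)+2R\exp\Big(-\frac T{16}\sqrt{\frac\mu L}\Big),
$$

*where $C$ is an absolute constant ($C=8000$ suffices). Moreover, $\mathbb E F(\hat y)-F(w^*)\le13\mu\mathcal E^2$.*

**Corollary 1.** *Let $\zeta=0$. Consider either (R) with $\alpha\le1/3$, or (D) with any $\alpha<1/2$. Let $\mathcal R_T$ be the minimax value of $\|\hat w-w^*\|_{L^2}$ for $T$-round algorithms over all attacks and all instances with $R\le R_0$. If $R_0\ge\delta/\mu$, then*

$$
\lim_{T\to\infty}\mathcal R_T=\delta/\mu .
$$

*Put $\Lambda_T=\delta/\mu+s_T$. If $R_0\ge\Lambda_T>0$ and $T\ge16\sqrt{L/\mu}\,\log(R_0/\Lambda_T)$, then*

$$
\frac{\Lambda_T}5\le\mathcal R_T\le\frac{(C+2)\Lambda_T}{\sqrt{1-2\alpha}}.
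$$

**Remark 3.** In the setting of [1], choosing the better of the two flow sets gives the floor

$$
\min\Big\{\frac{\alpha}{1-2\alpha},\ \frac{2\alpha}{1-\alpha}\Big\}\frac\kappa\mu .
$$

By Proposition 1, this is exact for $\alpha\le1/3$ and within a factor of two for all $\alpha<1/2$.

**Remark 4.** In the mean-square model we take $\kappa=0$, so no knowledge of the heterogeneity is needed. The floor $O(\sqrt\rho\,\zeta/\mu)$ is then order-optimal for all $\alpha<1/2$. Since $\|\nabla F\|^2\le2L(F-F(w^*))$, Theorem 2 also gives expected gradient norm $O(\sqrt{\chi\rho}\,\zeta)+\epsilon$ within

$$
O\Big(\chi(\rho+1/K)\sigma^2/\epsilon^2+\sqrt\chi\,\log\big(2+\sqrt{L\mu}\,R/\epsilon\big)\Big)
$$

rounds. This saves a factor $\sqrt\chi$, as well as the logarithms, in the noise term of [12].

## 7 Discussion and Conclusion

FlowTrack attains the exact error floor, the optimal noise term and the accelerated rate in one algorithm. It does not need to identify the colluders. The flow limits the bias they can introduce, and the tracking rule keeps them from turning noise into further bias.

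Some limitations remain. Unlike FedCut, the method takes a bound on the number of attackers as input, and the sharp floor also requires $\kappa$ or $\Delta$. Under (R) with $\alpha>1/3$, the floor is determined only within a factor of two. The noise term is shown to be optimal only for $\alpha$ bounded away from $1/2$. Finally, the constant $C$ has not been optimized, and we have not evaluated the method experimentally.

## Appendix A: Proof

### A.1 Proof of Proposition 1

Fix a unit vector $u$. We use losses $F_i(w)=\frac\mu2\|w\|^2-a_i\langle u,w\rangle$. For these, Assumption 1 holds, $w^*=\bar a\,u/\mu$, and $R=\|w^*\|$.

(a) The case $q=0$ is trivial. Otherwise, give $q$ clients $a_i=a$, another $q$ clients $a_i=-a$, and the rest $a_i=0$. Every client reports its exact gradient. The server sees the same updates whichever of the two groups of size $q$ is Byzantine, but the minimizers are $\pm\beta au/\mu$. The two mean squared errors sum to at least $2(\beta a/\mu)^2$. Hence one of the two $L^2$ errors is at least $\beta a/\mu$.

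In both cases the benign gradients have radius $a\max\{\beta,1-\beta\}$ about their mean, diameter $a$, and variance $a^2\beta(1-\beta)$. Choosing $a$ to make these equal to $\kappa$, $\Delta$ or $\zeta^2$ gives the three bounds.

(b) Let $\pi=(q+1)/(2KT)$. Draw a $K\times T$ table $\Xi$ of independent entries, each equal to $\sigma/\sqrt\pi$ with probability $\pi$ and to $0$ otherwise. Let $A$ be the event that at most $q$ entries are nonzero. Markov's inequality gives $\Pr(A)\ge1/2$.

In the first instance, all clients are benign and report $\mu x-\Xi_{it}u$ in round $t$. Here $a_i=\sigma\sqrt\pi$, the variance is at most $\sigma^2$, and $\|w^*\|=s_T/\sqrt2$.

In the second instance, $a_i=0$ and there is no noise. The adversary draws $\Xi$ before training. On $A$, it corrupts the clients whose rows are nonzero and has them report $\mu x-\Xi_{it}u$. Off $A$, it corrupts nobody.

Use the same table and the same server randomness in both instances. The outputs agree on $A$, so the two mean squared errors sum to at least $\Pr(A)\cdot\frac12\cdot\frac{s_T^2}2\ge s_T^2/8$. One of them is therefore at least $s_T^2/16$. If it is the second, some fixed table attains this value, so the Byzantine set can be taken deterministic. ∎

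### A.2 Proof of Proposition 2

(a) In case (R), $m\bar c=-\sum_{k\notin S}c_k$. Hence $\|\bar c\|\le\beta(1+\rho)\kappa=\rho\kappa$. In case (D), the flows inside $S$ cancel, so $m\bar c=\sum_{i\in S,\,k\notin S}f_{ik}$. Hence $\|\bar c\|\le(K-m)\Delta/(K-q)\le\beta\Delta$.

(b) Define $c_i'=h_i+\bar c$ for $i\in S$, and $c_k'=c_k$ for $k\notin S$. We claim that $c'\in\mathcal K$.

In case (R), the total sum is unchanged, and $\|h_i+\bar c\|\le\kappa+\rho\kappa$ by (a).

In case (D), let $f$ be a flow representing $c$. For $i,j\in S$ and $k\notin S$, put

$$
f_{ij}'=\frac{h_i-h_j}{m},\qquad f_{ik}'=-f_{ki}'=\frac1m\sum_{l\in S}f_{lk},
$$

and keep the flows between clients outside $S$. The capacities hold because $m\ge K-q$ and the norm is convex. The net flow at $i\in S$ is $h_i+\bar c$, and the net flow at $k\notin S$ is unchanged. This proves the claim.

Now compare the objective at $c$ and at $c'$. The terms outside $S$ agree. The terms in $S$ sum to $m\|\bar X-M\bar c\|^2+m\operatorname{sd}(X-Mc)^2$, and $c'$ has the same benign mean as $c$. Minimality therefore gives

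$$
\operatorname{sd}(X-Mc)\le\operatorname{sd}(X-Mc')=\operatorname{sd}(X-Mh).\qquad∎
$$

### A.3 Proof of Proposition 3

The first lemma is a form of the usual robustness of the geometric median.

**Lemma A.1.** *If $o$ is a geometric median of $Z_1,\dots,Z_K$, then*

$$
\frac1m\sum_{i\in S}\|Z_i-o\|^2\le\frac{3}{1-\beta}\operatorname{sd}(Z)^2 .
$$

*Proof.* The left side equals $\operatorname{sd}(Z)^2+\lambda^2$, where $\lambda=\|\bar Z-o\|$. Assume $\lambda>0$ and put $u=(\bar Z-o)/\lambda$. Optimality of $o$ gives vectors $u_i$ of norm at most one, with $\sum_{i=1}^Ku_i=0$ and $u_i=(Z_i-o)/\|Z_i-o\|$ whenever $Z_i\ne o$. Thus

$$
\frac1m\sum_{i\in S}\langle u_i,u\rangle\le\frac{K-m}m\le\beta .
$$

We claim that $1-\langle u_i,u\rangle\le2\|Z_i-\bar Z\|^2/\lambda^2$. This is clear if $\|Z_i-\bar Z\|\ge\lambda$. Otherwise the angle $\phi$ between $Z_i-o$ and $u$ is acute and satisfies $\lambda\sin\phi\le\|Z_i-\bar Z\|$. The claim then follows from $1-\cos\phi\le\sin^2\phi$.

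Averaging the claim over $S$ gives $\lambda^2\le2\operatorname{sd}(Z)^2/(1-\beta)$. ∎

**Lemma A.2.** *For every $W\in\mathcal H$, the function $p\mapsto\|W-Z^t(p)\|^2-2\ell_t^2H(p)$ is concave on $\mathcal P_t$.*

*Proof.* Take a segment in $\mathcal P_t$ with direction $\nu$, so that $\sum_i\nu_i=0$. At an interior point $p$ of the segment, $p_i>0$ whenever $\nu_i\neq0$. The second derivative along the segment is

$$
2\Big\|\sum_i\nu_i(Z_i^t-o^t)\Big\|^2-2\ell_t^2\sum_{\nu_i\ne0}\frac{\nu_i^2}{p_i}.
$$

By Cauchy–Schwarz, the squared norm is at most

$$
\Big(\sum_{\nu_i\ne0}\frac{\nu_i^2}{p_i}\Big)\sum_ip_i\|Z_i^t-o^t\|^2 .
$$

The last sum is at most $Q_t(p)\le\ell_t^2$, so the second derivative is nonpositive. Continuity covers the endpoints. ∎

*Proof of Proposition 3.* For $p\in\mathcal P$ we have $0\le H(p)\le\log(1+\beta)\le\beta$. For $p,p'\in\mathcal P$,

$$
\sum_i(p_i-p_i')_+\le\sum_i\Big(\frac1{K-q}-p_i'\Big)=\beta,\qquad (p_i-p_i')_+\le p_i .
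$$

Split $\sum_i(p_i-p_i')(Z_i^t-o^t)$ according to the sign of $p_i-p_i'$, and apply Cauchy–Schwarz to each part. This gives

$$
\|Z^t(p)-Z^t(p')\|\le\sqrt\beta\,\Big(\sqrt{Q_t(p)}+\sqrt{Q_t(p')}\Big).\tag{5}
$$

We prove by induction that

$$
\|W^t-Z^t(p)\|^2\le\ell_t^2\big(2H(p)+14\beta\big)\qquad\text{for all }p\in\mathcal P_t.\tag{6}
$$

In particular, (6) gives $\|W^t-Z^t(p)\|\le4\sqrt\beta\,\ell_t$ on $\mathcal P_t$. At $t=0$ all records vanish, so (6) holds. Assume it at time $t-1$.

**Firstly,** we show that

$$
\|W^{t-1}-Z^{t-1}(p)\|^2\le\ell_t^2\big(2H(p)+14\beta\big)\qquad\text{for all }p\in\mathcal P_t.\tag{7}
$$

Since $Q_t\ge Q_{t-1}$, we have $\ell_t\ge\ell_{t-1}$. If equality holds, then $\mathcal P_t\subseteq\mathcal P_{t-1}$ and (7) is immediate. Otherwise $\ell_{t-1}\le\ell_t/2$. Choose any $p'\in\mathcal P_{t-1}$. The induction hypothesis at $p'$ and (5) at time $t-1$ give

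$$
\|W^{t-1}-Z^{t-1}(p)\|\le4\sqrt\beta\,\ell_{t-1}+\sqrt\beta\,(\ell_{t-1}+\ell_t)\le\tfrac72\sqrt\beta\,\ell_t .
$$

As $(7/2)^2<14$, (7) follows.

**Secondly,** let $J(v,p)$ be the expression in braces in (4). It is continuous, convex in $v$, and concave in $p$ on the compact convex set $\mathcal P_t$. For such a function, Sion's theorem [20] gives $\inf_v\max_pJ=\max_p\inf_vJ$. For fixed $p$, take $v=\sum_ip_i(g_i^t-c_i^t)$. By (2) and (7),

$$
J(v,p)=\|B_t(W^{t-1}-Z^{t-1}(p))\|^2-2\ell_t^2H(p)\le14\beta\ell_t^2 .
$$

Hence $\max_pJ(v^t,p)\le14\beta\ell_t^2$, which is (6).

**Finally,** the uniform distribution $p^S$ on $S$ belongs to $\mathcal P$, so $\ell_t\le2\sqrt{Q_t(p^S)}$. Apply (6) to any $p\in\mathcal P_t$, and apply (5) to $p$ and $p^S$. This gives

$$
\|W^t-\bar Z^t\|\le5\sqrt\beta\,\ell_t+\sqrt{\beta Q_t(p^S)}\le11\sqrt{\beta Q_t(p^S)} .
$$

Lemma A.1 and $\rho=\beta/(1-\beta)$ complete the proof. ∎

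### A.4 Proof of Theorem 1

The next lemma adapts Burkholder's approach to Doob's inequality [21].

**Lemma A.3.** *Let $N_t$ and $\eta_t$ be adapted random vectors with $N_0=0$ and*

$$
\|N_t\|\le\|A_tN_{t-1}+\eta_t\|+a ,
$$

*where $a\ge0$ is a constant and $A_t$ is a predictable linear map of norm at most one. Suppose that $\eta_t$ has conditional mean zero given the past and $\mathbb E\|\eta_t\|^2\le\tau^2$. Then*

$$
\Big\|\max_{t\le n}\|N_t\|\Big\|_{L^2}\le2\tau\sqrt n+na .
$$

*Proof.* First let $a=0$. Put $Y_t=\max_{s\le t}\|N_s\|$ and, for $y\ge0$,

$$
\Psi(z,y)=(2\|z\|-y)_+^2+y^2 .
$$

This function is nondecreasing in $\|z\|$. If $Y_t>Y_{t-1}$, then $Y_t=\|N_t\|$ and $\Psi(N_t,Y_{t-1})-\Psi(N_t,Y_t)=2(Y_t-Y_{t-1})^2$. Thus in all cases

$$
\Psi(N_t,Y_t)\le\Psi(N_t,Y_{t-1})\le\Psi(A_tN_{t-1}+\eta_t,Y_{t-1}).
$$

Let $\Pi$ be the projection onto the ball of radius $y/2$ about the origin. Then $\Psi(z,y)=4\|z-\Pi z\|^2+y^2$, and

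$$
\Psi(z+\eta,y)\le4\|z+\eta-\Pi z\|^2+y^2=\Psi(z,y)+8\langle z-\Pi z,\eta\rangle+4\|\eta\|^2 .
$$

Take $z=A_tN_{t-1}$, $y=Y_{t-1}$ and $\eta=\eta_t$. All terms are integrable, since $Y_t\le\sum_{s\le t}\|\eta_s\|$. The inner product has mean zero, and $\|z\|\le\|N_{t-1}\|$. Therefore

$$
\mathbb E\Psi(N_t,Y_t)\le\mathbb E\Psi(N_{t-1},Y_{t-1})+4\tau^2,
$$

and so $\mathbb EY_n^2\le4n\tau^2$.

For general $a$, let $N_t'$ be $N_t$ rescaled to have norm $(\|N_t\|-ta)_+$. Since $\|N_{t-1}-N_{t-1}'\|\le(t-1)a$, we have $\|N_t'\|\le\|A_tN_{t-1}'+\eta_t\|$. Apply the first case to $N'$ and use $\|N_t\|\le\|N_t'\|+na$. ∎

*Proof of Theorem 1.* For $i\in S$, write $g_i^t=\nabla F(x^t)+h_i+\tilde h_i+\xi_i^t$. Apply Proposition 2(b) with $M=M_t$ and $X_i=B_tZ_i^{t-1}+M_tg_i^t$. Since $\operatorname{sd}$ is a seminorm that ignores common shifts,

$$
\operatorname{sd}(Z^t)\le\operatorname{sd}(B_tZ^{t-1}+M_t\xi^t)+\sqrt3\,\zeta .
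$$

We can therefore apply Lemma A.3 to

$$
N_t=m^{-1/2}(Z_i^t-\bar Z^t)_{i\in S},\qquad \eta_t=m^{-1/2}\big(M_t(\xi_i^t-\bar\xi^t)\big)_{i\in S},
$$

with $A_t$ acting as $B_t$ on each component, $\tau=\sqrt3\,\sigma$ and $a=\sqrt3\,\zeta$. Combining the result with Proposition 3 gives

$$
\Big\|\max_{t\le n}\|W^t-\bar Z^t\|\Big\|_{L^2}\le66\sigma\sqrt{n\rho}+33n\sqrt\rho\,\zeta .\tag{8}
$$

Independence gives $\mathbb E\|\bar\xi^t\|^2\le\sigma^2/m\le2\sigma^2/K$. By (2) and Lemma A.3,

$$
\Big\|\max_{t\le n}\|\Phi_t(\bar\xi)\|\Big\|_{L^2}\le\sigma\sqrt{24n/K}.\tag{9}
$$

Set $b^t=-\bar c^t$ and $\varepsilon^t=v^t-\nabla F(x^t)+\bar c^t$. Proposition 2(a) gives $\|b^t\|\le\delta$. Since $\bar g^t=\nabla F(x^t)+\bar\xi^t$, linearity gives

$$
\Phi_t(\varepsilon)=W^t-\bar Z^t+\Phi_t(\bar\xi).
$$

Add (8) and (9), and use Cauchy–Schwarz with $66^2+24<67^2$. ∎

### A.5 Proof of Theorem 2

Translate so that $w^*=0$. Put

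$$
G(x)=F(x)-F(0)-\frac\mu2\|x\|^2,\qquad r=\frac\delta\mu .
$$

The function $G$ is convex and $L$-smooth, and $G\ge G(0)=0$. Within a stage, define

$$
V_t=\frac2\mu G(y^t)+\|w^t\|^2,\qquad X_t=(\sqrt{V_t}-r)_+,\qquad Y_t=(\|y^t\|-r)_+,
$$

and let $\omega=\frac\theta\mu\max_{t\le n}\|\Phi_t(\varepsilon)\|$.

**Lemma A.4.** *In each stage, on every sample path,*

$$
X_n\le e^{-1/2}X_0+6\omega,\qquad Y_n\le e^{-1}Y_0+X_0+6\omega .
$$

*Proof.* **Firstly,** consider one round. Let $d^t=w^t-w^{t-1}$, so that $y^t-x^t=\theta d^t$. Use smoothness of $G$ at $x^t$, and then the convexity inequalities from $x^t$ to $y^{t-1}$ and to $0$:

$$
\begin{aligned}
G(y^t)&\le G(x^t)+\langle\nabla G(x^t),\gamma y^{t-1}+\theta w^t-x^t\rangle+\tfrac{L\theta^2}2\|d^t\|^2\\
&\le\gamma G(y^{t-1})+\theta\langle\nabla G(x^t),w^t\rangle+\tfrac{L\theta^2}2\|d^t\|^2 .
\end{aligned}
$$

Since $v^t=\nabla G(x^t)+\mu x^t+b^t+\varepsilon^t$, the update of $w^t$ reads

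$$
\tfrac\theta\mu\nabla G(x^t)=\gamma w^{t-1}-w^t-\tfrac\theta\mu(b^t+\varepsilon^t).
$$

We also have the identity

$$
2\langle\gamma w^{t-1}-w^t,w^t\rangle=\gamma\|w^{t-1}\|^2-(1+\theta)\|w^t\|^2-\gamma\|d^t\|^2 .
$$

Combining these three relations gives

$$
V_t\le\gamma V_{t-1}-\theta\|w^t\|^2-\tfrac{2\theta}\mu\langle b^t+\varepsilon^t,w^t\rangle-\big(\gamma-\tfrac{L\theta^2}\mu\big)\|d^t\|^2 .
$$

As $n\ge3\sqrt{L/\mu}$, we have $\gamma-L\theta^2/\mu\ge1-\frac13-\frac19>\frac12$. Completing squares gives

$$
-\theta\|w^t\|^2-\tfrac{2\theta}\mu\langle b^t,w^t\rangle\le\theta r^2,\qquad
-\tfrac{2\theta}\mu\langle\varepsilon^t,d^t\rangle-\tfrac12\|d^t\|^2\le\tfrac{2\theta^2}{\mu^2}\|\varepsilon^t\|^2 .
$$

Therefore

$$
V_t\le\gamma V_{t-1}+\theta r^2-\tfrac{2\theta}\mu\langle\varepsilon^t,w^{t-1}\rangle+\tfrac{2\theta^2}{\mu^2}\|\varepsilon^t\|^2 .\tag{10}
$$

**Secondly,** let $U=\max_{0\le t\le n}\sqrt{V_t}$. Then $\|w^t\|\le U$ and $D_t\le2U$. The first two blocks of the record give

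$$
\Big|\sum_{s\le t}\gamma^{t-s}\langle\varepsilon^s,w^{s-1}\rangle\Big|\le\|\Phi_t(\varepsilon)\|\sqrt{\|w^0\|^2+D_t^2}\le\sqrt5\,U\,\|\Phi_t(\varepsilon)\| .
$$

The third block gives $\sum_{s\le t}\|\varepsilon^s\|^2\le\|\Phi_t(\varepsilon)\|^2$. Unroll (10), using $V_0\le(r+X_0)^2$ and $2\sqrt5<5$. For $0\le t\le n$ we get

$$
V_t\le r^2+\gamma^t(2rX_0+X_0^2)+5\omega U+2\omega^2 .\tag{11}
$$

Taking the maximum over $t$ gives $U^2\le(r+X_0)^2+5\omega U+2\omega^2$. Solving this quadratic inequality yields $U\le r+X_0+6\omega$.

**Finally,** substitute this bound into (11) at $t=n$. Since $\gamma^n\le e^{-1}$ and $12e^{-1/2}>5$,

$$
V_n\le r^2+e^{-1}(2rX_0+X_0^2)+5\omega(r+X_0)+32\omega^2\le\big(r+e^{-1/2}X_0+6\omega\big)^2 .
$$

This proves the first claim. The update of $y^t$ gives $\|y^n\|\le\gamma^n\|y^0\|+(1-\gamma^n)U$, and the bound on $U$ then proves the second. ∎

*Proof of Theorem 2.* Let the stage lengths be $n_1,\dots,n_N$. Let $X^{(j)}$ and $Y^{(j)}$ be the values of $X$ and $Y$ after $j$ stages. The definitions of $V$, $X$ and $Y$ do not involve $\theta$, so their values carry over from one stage to the next. Initially $V=R^2$, and hence $X^{(0)},Y^{(0)}\le R$.

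By Theorem 1, the variable $6\omega$ of stage $j$ has $L^2$ norm at most

$$
\lambda_j=\frac1\mu\left(402\,\sigma\sqrt{\frac{\rho+1/K}{n_j}}+198\sqrt\rho\,\zeta\right).
$$

Define $a_0=R$ and $a_j=e^{-1/2}a_{j-1}+\lambda_j$. Lemma A.4 and Minkowski's inequality give, by induction,

$$
\|X^{(j)}\|_{L^2}\le a_j,\qquad\|Y^{(j)}\|_{L^2}\le5a_j .
$$

The second bound uses $5e^{-1}+1\le5e^{-1/2}$.

It remains to bound $a_N=e^{-N/2}R+\sum_{k=0}^{N-1}e^{-k/2}\lambda_{N-k}$. We have $N\ge T/(2n_0)-1$ and $n_0\le4\sqrt{L/\mu}$, so

$$
e^{-N/2}R\le2R\exp\big(-\tfrac T{16}\sqrt{\mu/L}\big).
$$

If $N=0$, the sum is empty. Otherwise, the stages of length $n_0$ use at most $T/2$ rounds and the doubling stages use fewer than $2n_N$. A further stage of length $2n_N$ did not fit, so $n_N>T/8$. Lengths at most double between stages, so $n_{N-k}>2^{-k}T/8$. The sum is therefore at most

$$
\frac{402\sqrt8}{1-\sqrt{2/e}}\cdot\frac\sigma\mu\sqrt{\frac{\rho+1/K}T}+\frac{198}{1-e^{-1/2}}\cdot\frac{\sqrt\rho\,\zeta}\mu .
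$$

Both numerical factors are below $8000$. Thus $r+a_N\le\mathcal E$.

Let $\hat V$ be the final value of $V$. Then $\|\hat w\|\le\sqrt{\hat V}\le r+X^{(N)}$, which proves $\|\hat w\|_{L^2}\le\mathcal E$ and $\mathbb E\hat V\le\mathcal E^2$. Also $\|\hat y\|_{L^2}\le r+5a_N\le5\mathcal E$. Hence

$$
\mathbb EF(\hat y)-F(0)=\mathbb EG(\hat y)+\frac\mu2\,\mathbb E\|\hat y\|^2\le\frac\mu2\big(\mathbb E\hat V+25\mathcal E^2\big)\le13\mu\mathcal E^2 .\qquad∎
$$

### A.6 Proof of Corollary 1

In case (R), $\alpha\le1/3$ means $\rho\le1$. In both cases, Proposition 1(a) therefore gives $\mathcal R_T\ge\delta/\mu$. Theorem 2 gives $\limsup_{T}\mathcal R_T\le\delta/\mu$, which proves the limit.

If $R_0\ge\Lambda_T$, the instances in both parts of Proposition 1 belong to the class. Thus $\mathcal R_T\ge\max\{\delta/\mu,\ s_T/4\}\ge\Lambda_T/5$.

For the upper bound, use $\rho+1/K\le(\alpha+1/K)/(1-2\alpha)$ in Theorem 2. The condition on $T$ makes the exponential term at most $2\Lambda_T$. ∎
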